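# On elementwise stability of covariance matrix transformations under sparsity

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Suppose that a covariance matrix is known to within $\varepsilon$ in every entry, and that a transformation $f$ of it has at most $s$ nonzero entries per row. We determine when the entries of the transformed matrix can be recovered, uniformly in the dimension. Direct substitution can fail even at the identity matrix, so the perturbation theorem of Battey (2019) needs correction. We show that its conclusion holds on every analytic scale once the estimator is constrained to be sparse, with a constant depending on $s$ but not on the dimension. The constant is polynomially bounded in $s$ if and only if $f^{-1}$ is a rational function. On every other scale, including the logarithmic one, elementwise consistency can be transferred if and only if $\log s=o\{\log(1/\varepsilon)\}$. For $\varepsilon=s^{-K}$ and large $s$, the smallest attainable error is $\exp\{-\Theta(K\log K)\}$ on the logarithmic scale and $\exp\{-\Theta(K)\}$ on the nonrational power scales.

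*Some key words:* Concentration matrix; Elementwise perturbation bound; Matrix logarithm; Modulus of continuity; Rational approximation; Sparsity.

## 1. INTRODUCTION

A $p\times p$ covariance matrix $\Sigma^*$ can be estimated entry by entry from a sample of size $n\ll p$ under weak distributional conditions (e.g., Avella-Medina et al., 2018). If $\Sigma^*$ is sparse, thresholding turns such a pilot estimator $\hat\Sigma$ into one that is consistent in the spectral norm (Bickel & Levina, 2008). The argument uses only the elementwise error of the pilot, and so applies however the data were generated.

Battey (2019) proposed to extend this reasoning to matrices that are sparse after a transformation $f$ of their eigenvalues. Theorem 1 of that paper asserts that

$$\|f(\hat\Sigma)-f(\Sigma^*)\|_{\max}\asymp\|\hat\Sigma-\Sigma^*\|_{\max}\tag{1}$$

whenever both spectra are bounded away from zero and the divided differences of $f$ between them are bounded. These conditions do not suffice. Take $\Sigma^*=I$ and $\hat\Sigma=I+(e_1v^T+ve_1^T)/2$, where $v=(p-1)^{-1/2}(0,1,\ldots,1)^T$. The eigenvalues of $\hat\Sigma$ are $1/2$, $1$ and $3/2$, and the right-hand side of (1) tends to zero. Yet $f(\hat\Sigma)_{11}=\{f(1/2)+f(3/2)\}/2$, which differs from $f(1)$ for both the logarithm and the inverse. The step that fails is the claim that orthonormality of the eigenvectors prevents errors from accumulating in equation (3) of that paper.

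The underlying question remains: on which scales, and at what sparsity, does elementwise accuracy for $\Sigma^*$ yield elementwise accuracy for $f(\Sigma^*)$ by any method? For the inverse, bounds involving the absolute row sums of the concentration matrix are well known (Cai et al., 2011). For bosonic Gaussian states, whose Hamiltonian is a function of logarithmic type of the covariance matrix, Fanizza et al. (2024) use local inversion on graphs of bounded degree, losing an arbitrarily small power of the precision. Zwiernik (2023) treats linear restrictions on transformed covariance matrices through convexity, and Rybak et al. (2024) interpret sparsity after reparametrization. Without sparsity, functionals involving the inverse are studied by Kong & Valiant (2018), Hong et al. (2026) and Lu (2026), using the sampling distribution of the data.

We answer the question for exact sparsity on all analytic scales. The positive part recovers (1) with no loss in the power of the precision and no incoherence condition. The main part is a converse: unless $f^{-1}$ is rational, no precision that is polynomial in $1/s$ suffices even for consistency.

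We write $\|A\|_{\max}$ for the largest absolute entry of a matrix and $\|A\|_{\rm op}$ for its spectral norm. The divided difference of a function $g$ is $g[x,y]=\{g(x)-g(y)\}/(x-y)$, with $g[x,x]=g'(x)$. Positive constants $c$ and $C$ may change from line to line and, unless otherwise stated, depend only on the scale.

## 2. ELEMENTWISE PERTURBATION THEORY UNDER SPARSITY

### 2.1. Formulation and main result

*Condition 1.* The eigenvalues of $\Sigma^*$ lie in a fixed nondegenerate interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, on which $f$ is real analytic with nonvanishing derivative.

An affine change of $f$ does not affect off-diagonal zeros. We therefore take $f$ to map this interval onto $[-1,1]$, and write $g=f^{-1}$. The scale is called rational if $g$ is a ratio of polynomials.

*Condition 2.* For an integer $s\ge3$, the matrix $F^*=f(\Sigma^*)$ belongs to the class $\mathcal F(s,p)$ of symmetric $p\times p$ matrices with spectrum in $[-1,1]$ and at most $s-1$ nonzero off-diagonal entries per row.

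As in the theory of optimal recovery (e.g., Donoho, 1994), the attainable accuracy is governed by a modulus of continuity,

$$\omega_p(s,\varepsilon)=\sup\{\|F-F'\|_{\max}:F,F'\in\mathcal F(s,p),\ \|g(F)-g(F')\|_{\max}\le\varepsilon\}.$$

Padding with zeros shows that $\omega_p$ is nondecreasing in $p$. Put $\omega=\sup_p\omega_p$. The distance of $g$ from the rational functions is measured by

$$\rho_m=\inf\int_{-1/2}^{1/2}|Qg-P|\,dx,$$

the infimum being over polynomials $P$ and $Q$ of degree at most $m$ with $\int_{-1/2}^{1/2}|Q|\,dx=1$. If $g$ is not rational, then $\rho_m>0$ for all $m$, by analyticity and finite dimensionality.

**THEOREM 1.** *Let $f$ satisfy Condition 1.*

*(i) For all $p$, all $s\ge3$ and all $F,F'\in\mathcal F(s,p)$,*

$$(Cs)^{-1}\|g(F)-g(F')\|_{\max}\le\|F-F'\|_{\max}\le s^{C\log s}\|g(F)-g(F')\|_{\max}.\tag{2}$$

*Moreover, $\omega(s,s^{-K})\le Ce^{-cK}$ for every integer $K\ge1$.*

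*(ii) If $g$ is a ratio of polynomials of degree at most $k$, then for the same matrices $\|F-F'\|_{\rm op}\le Cs^{3k}\|g(F)-g(F')\|_{\max}$.*

*(iii) If $g$ is not rational, then for every integer $K\ge1$ there is an $s_0$, depending on $g$ and $K$, such that*

$$\omega_p(s,s^{-K})\ge\rho_{8K}/\|g'\|_\infty>0\qquad(s\ge s_0,\ p\ge s^{26K^2}).$$

The lower bound in (iii) does not depend on $s$. Hence the best constant on the right of (2) is polynomially bounded in $s$ on rational scales, and eventually exceeds every power of $s$ on all others.

### 2.2. Upper bounds

Let $F=\sum_ix_i\Pi_i$ and $F'=\sum_jy_j\Pi'_j$ be spectral decompositions. For a function $\phi$ of two variables, put $\phi\circ B=\sum_{i,j}\phi(x_i,y_j)\Pi_iB\Pi'_j$. This operation is multiplicative in $\phi$, and $\{a(x)b(y)\}\circ B=a(F)Bb(F')$. Write

$$\Delta=F-F',\qquad D=g(F)-g(F'),\qquad\varepsilon=\|D\|_{\max}.$$

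Then $D=g[\cdot,\cdot]\circ\Delta$ (e.g., Birman & Solomyak, 2003).

If $\phi$ is analytic on $[-1,1]^2$, its Chebyshev expansion $\sum c_{ij}T_i(x)T_j(y)$ has coefficients that decay geometrically in $i+j$, and $\|\phi\circ B\|_{\rm op}\le\sum|c_{ij}|\,\|B\|_{\rm op}$. Both $g[x,y]$ and its reciprocal are analytic there, so

$$c\|\Delta\|_{\rm op}\le\|D\|_{\rm op}\le C\|\Delta\|_{\rm op}.\tag{3}$$

The use of polynomial approximation to localize matrix functions is due to Demko et al. (1984); see also Benzi & Razouk (2007).

*Proof of Theorem 1(i) and (ii).* Each row of $\Delta$ has fewer than $2s$ nonzero entries, so

$$\|\Delta\|_{\rm op}\le\min(2,\,2s\|\Delta\|_{\max}).\tag{4}$$

With (3), this gives the left inequality in (2).

A polynomial of degree at most $i$ in $F$ has at most $s^i$ nonzero entries per row. Hence $\|T_i(F)e_u\|_1\le s^{i/2}$, and the entries of $T_i(F)DT_j(F')$ are bounded by $s^{(i+j)/2}\varepsilon$. Expand $\Delta=(1/g[\cdot,\cdot])\circ D$. Using this bound for $i+j\le k$, and (3) for the other terms, gives

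$$\|\Delta\|_{\max}\le Cs^{k/2}\varepsilon+Ce^{-ck}\|\Delta\|_{\rm op}\qquad(k\ge1).$$

If $k$ is a sufficiently large multiple of $\log s$, then by (4) the last term is at most $\|\Delta\|_{\max}/2$, which proves (2). Taking instead $k=K$ and using $\|\Delta\|_{\rm op}\le2$ gives the bound on $\omega$.

For (ii), write $g=P/Q$, where $Q$ has no zero in $[-1,1]$. The matrix

$$Q(F)DQ(F')=P(F)Q(F')-Q(F)P(F')$$

has entries bounded by $Cs^k\varepsilon$, from the left-hand side. From the right-hand side, it has at most $s^{2k}$ nonzero entries in each row and column. Its spectral norm is thus at most $Cs^{3k}\varepsilon$. Since $Q(F)$ and $Q(F')$ have bounded inverses, (3) completes the proof. $\square$

### 2.3. The lower bound

Suppose that each coordinate is assigned a level in $\{0,\ldots,k\}$. A symmetric matrix is *layered* if it vanishes at entries whose row and column levels differ by more than one. A *concealed pair of depth $k$* consists of two layered matrices $J$ and $J'$, with spectra in $(-1,1)$, such that $g(J)-g(J')$ vanishes at every entry whose row and column levels are both less than $k$.

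The idea is to represent the coordinates of successive levels by increasingly diffuse unit vectors. The difference $g(J)-g(J')$ then has very small entries, while $J-J'$ remains visible at level zero. Doing this with sparse matrices leaves errors, of size only a fixed power of $1/s$, in many other directions. Each of these is concealed in turn, and the process is repeated. Lemma 1 starts the construction and Lemma 2 continues it.

**LEMMA 1.** *If $g$ is not rational and $k\ge2$, there is a concealed pair of depth $k$ whose diagonal entries at a coordinate of level zero differ by $\delta=\rho_{2k-2}/\|g'\|_\infty$.*

*Proof.* Integrals are over $[-1/2,1/2]$, and $P$ and $Q$ range over polynomials of degree at most $2k-2$. The choice $Q=1$, $P=g(0)$ shows that $\delta\le1/4$. The linear functional

$$Qg-P\mapsto\int Q(x)\{g(x+\delta)-g(x)\}\,dx$$

is well defined and is bounded in modulus by $\delta\|g'\|_\infty\int|Q|\le\int|Qg-P|$. By the Hahn–Banach theorem it is represented by a function $\psi$ with $|\psi|\le1$. The probability measures $d\mu=(1+\psi)\,dx$ and $d\mu'=dx$ therefore satisfy

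$$\int P\,d\mu=\int P\,d\mu',\qquad\int Q(x)g(x)\,d\mu=\int Q(x)g(x+\delta)\,d\mu'.\tag{5}$$

By Carathéodory's theorem we may replace them by finitely supported measures without changing any integral in (5).

Let $J$ represent multiplication by $x$ on $L^2(\mu)$, and let $J'$ represent multiplication by $x+\delta$ on $L^2(\mu')$. In both spaces use an orthonormal basis beginning with the normalized Legendre polynomials for $[-1/2,1/2]$ of degrees $0,\ldots,k-1$, and take the degree as the level. Assign level $k$ to all other basis vectors, and append a zero block at level $k$ to equalize the orders.

Both matrices are layered, because multiplication by $x$ raises the degree by one. The second identity in (5) shows that the pair is concealed. The first shows that the leading diagonal entries differ by $\delta$. $\square$

**LEMMA 2.** *Suppose that $g$ is not rational, and let $d,k\ge1$. There are constants $\eta,C_0>0$, integers $d',d_+\ge1$, and matrices $A$ and $E$ of order $d'$, layered with levels $0,\ldots,k$, with the following properties.*

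*(a) The coordinates split into $d$ groups, each containing exactly one coordinate of level zero, and $A$ and $E$ are block diagonal with respect to these groups.*

*(b) Let $0<\lambda\le\eta$, and let $\tilde A$ and $\tilde E$ be any matrices that are layered for the same levels and lie within $\eta$ of $A$ and $E$ in the spectral norm. Then $(\tilde A,\tilde A+\lambda\tilde E)$ is the restriction to levels $0,\ldots,k$ of a concealed pair $(J,J')$ of depth $2k+1$ and order $d'+d_+$, with $\|J-J'\|_{\rm op}\le C_0\lambda$.*

The proof is in the Appendix. We call the pair in (b) a completion.

*Proof of Theorem 1(iii).* Put $k=4K+1$. In this proof constants may depend on $k$, but not on the large parameter $t$, which is a power of two.

*Step 1: a sparse approximation to a projection.* Let $N=t^k$, and index the coordinates of $\mathbb R^N=(\mathbb R^t)^{\otimes k}$ by binary strings $\xi$. Let $\beta(\xi)=t^{-1}\sum_{i=1}^t(-1)^{a_i^T\xi}$, for binary strings $a_1,\ldots,a_t$. If these are independent and uniform, Hoeffding's inequality gives ${\rm pr}\{|\beta(\xi)|>t^{-1/3}\}\le2\exp(-t^{1/3}/2)$ for each $\xi\ne0$. For large $t$ we can therefore fix them so that

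$$\beta(0)=1,\qquad|\beta(\xi)|\le t^{-1/3}\quad(\xi\ne0).$$

This is a small-bias set in the sense of Naor & Naor (1993). Put $B={\rm diag}\{\beta(\xi)\}$.

Let $H$ be the orthogonal Walsh–Hadamard matrix of order $t$, and let $U_h=H^{\otimes h}\otimes I^{\otimes(k-h)}$. Conjugation by $U_h$ turns each matrix ${\rm diag}\{(-1)^{a^T\xi}\}$ into a signed permutation. If $|h-h'|\le1$, then $U_hU_{h'}^T$ has at most $t$ nonzero entries per row, and hence $U_hBU_{h'}^T$ has at most $t^2$.

*Step 2: boxes.* The matrices $F$ and $F'$ are assembled from diagonal blocks, called boxes, in generations $r=1,\ldots,2k$. Put $\lambda_r=t^{-r/4}$. A box of generation $r$ is built from its *content*, a pair $(X,X')$ of layered matrices of order $d_r$ with levels $0,\ldots,k$, satisfying

$$\|X\|_{\rm op}\le1,\qquad\|X-X'\|_{\rm op}\le C\lambda_{r-1}.\tag{6}$$

There is one box in generation 1, and its content is the pair from Lemma 1.

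Take $A$ and $E$ from Lemma 2 with $d=d_r$, and put $d_{r+1}=d_+$. Identify their coordinates of level zero with the coordinates of the content, and extend $X$ and $X'$ by zeros to order $d'$. Suppose that coordinate $j$ has level $\ell$ in Lemma 2, and belongs to the group of a coordinate whose level in the content is $\ell'$. Define $h(j)=\max(\ell'-\ell,0)$. By Lemma 2(a), $h$ changes by at most one across any nonzero entry of $X$, $X'$, $A$ or $E$. With $U=\bigoplus_jU_{h(j)}$, the box consists of the two matrices

$$U\{X\otimes B+A\otimes(I-B)\}U^T,\qquad U\{X'\otimes B+(A+\lambda_rE)\otimes(I-B)\}U^T.$$

By Step 1, each has at most $Ct^2$ nonzero entries per row.

In the orthonormal basis $v_{j,\xi}=e_j\otimes U_{h(j)}e_\xi$, the box splits into $N$ blocks indexed by $\xi$. The block $\xi=0$ is the content, extended by zeros. A block $\xi\ne0$ is $(\tilde A,\tilde A+\lambda_r\tilde E)$, where

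$$\tilde A=A+\beta(\xi)(X-A),\qquad\tilde E=E+\beta(\xi)\{(X'-X)/\lambda_r-E\}.$$

These matrices are layered for the levels of Lemma 2, since $X$ and $X'$ are supported on its level zero. By (6), they are within $Ct^{-1/3}t^{1/4}$ of $A$ and $E$. For large $t$, every block $\xi\ne0$ therefore has a completion.

*Step 3: linking the boxes.* For each box of generation $r<2k$ and each $\xi\ne0$, create a box of generation $r+1$. Its content is the restriction of the completion to levels $k+1,\ldots,2k+1$, renumbered $0,\ldots,k$. This satisfies (6).

The only entries of the completion not yet represented are those between its levels $k$ and $k+1$. Level $k$ is represented by vectors $v_{j,\xi}$ in the parent box, and level $k+1$ by vectors $v_{l,0}$ in the new box. All of these have $h=0$, so they are canonical basis vectors. Insert the missing entries in the corresponding positions of $F$ and $F'$. This adds at most $C$ nonzero entries to each row.

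The resulting matrices have at most $Ct^2$ nonzero entries per row, and order at most $CN^{2k}=Ct^{2k^2}$.

*Step 4: the error.* In the basis formed by the vectors $v_{j,\xi}$ of all boxes, $(F,F')$ is the direct sum of the pair from Lemma 1, the completions used in Step 3, zero blocks, and the blocks $\xi\ne0$ of generation $2k$. All have spectra in $(-1,1)$, the last because they are restrictions of completions. By (3), the blocks of the last kind together contribute at most $C\lambda_{2k}=Ct^{-k/2}$ to $g(F)-g(F')$ in the spectral norm.

All other nonzero blocks are concealed pairs. Their total contribution therefore has the form

$$\sum_v(vy_v^T+y_vv^T),\qquad\|y_v\|_2\le2\|g\|_\infty,$$

where $v$ runs over the basis vectors at the last level of these pairs. Each such $v$ equals $e_j\otimes U_ke_0$ in some box. These vectors have disjoint supports, and their nonzero entries equal $t^{-k/2}$. Consequently

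$$\|g(F)-g(F')\|_{\max}\le Ct^{-k/2}.$$

The coordinate of level zero in Lemma 1 is represented by a canonical basis vector, so $\|F-F'\|_{\max}\ge\rho_{8K}/\|g'\|_\infty$.

Given large $s$, choose $t$ of order $s^{1/2}$ so that the sparsity requirement holds. Then $Ct^{-k/2}\le Cs^{-K-1/4}\le s^{-K}$, and the order is at most $Cs^{k^2}\le s^{26K^2}$. $\square$

## 3. IMPLICATIONS

For any pilot $\hat\Sigma$, not necessarily positive definite, let

$$\hat F\in\arg\min_{F\in\mathcal F(s,p)}\|g(F)-\hat\Sigma\|_{\max}.\tag{7}$$

**COROLLARY 1.** *Assume Conditions 1 and 2, and let $\varepsilon=\|\hat\Sigma-\Sigma^*\|_{\max}$. Then $\|\hat F-F^*\|_{\max}\le\omega(s,2\varepsilon)$. As estimators of $F^*$, $\Sigma^*$ and $(\Sigma^*)^{-1}$, the matrices $\hat F$, $g(\hat F)$ and $g(\hat F)^{-1}$ have spectral norm errors at most $Cs\,\omega(s,2\varepsilon)$. For bounded $s$, all these errors are $O(\varepsilon)$, uniformly in $p$.*

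*Proof.* Since $F^*$ is feasible in (7), $\|g(\hat F)-g(F^*)\|_{\max}\le2\varepsilon$. Apply (2), (4) and the upper bound in (3), which also holds for the analytic function $1/g$. $\square$

**COROLLARY 2.** *Let the scale be nonrational, and let $s_n\ge3$ and $0<\varepsilon_n\to0$. Consider the largest elementwise error of a function of the pilot as an estimator of $F^*$, over all $p$, all $F^*\in\mathcal F(s_n,p)$ and all pilots with $\|\hat\Sigma-\Sigma^*\|_{\max}\le\varepsilon_n$. This error can be made to tend to zero if and only if*

$$\log s_n=o\{\log(1/\varepsilon_n)\},\tag{8}$$

*and in that case (7) achieves it.*

*Proof.* Under (8), $2\varepsilon_n\le s_n^{-K_n}$ for some integers $K_n\to\infty$, and Theorem 1(i) and Corollary 1 apply. Otherwise there is a fixed $K$ with $\varepsilon_n\ge s_n^{-K}$ along a subsequence, on which necessarily $s_n\to\infty$. For the pair constructed in Theorem 1(iii), the pilot $g(F)$ is admissible both for $F^*=F$ and for $F^*=F'$. Any estimator has error at least $\rho_{8K}/(2\|g'\|_\infty)$ in one of the two cases. $\square$

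For example, let $\varepsilon_n=\{(\log p)/n\}^{1/2}$ with $p$ polynomial in $n$. On the logarithmic scale, elementwise consistency transfers when $s=n^{o(1)}$. It does not transfer when $s\asymp n^\alpha$, however small $\alpha>0$ may be, if $p$ is a sufficiently large power of $n$. On a rational scale, a sufficiently small $\alpha$ is allowed.

*Remark 1.* Corollary 2 concerns guarantees that rest only on the elementwise error of the pilot, as (1) does. It does not exclude better results that use the sampling distribution of a particular pilot. The problem (7) is not convex, and we make no claim about its computation.

## 4. EXAMPLES

### 4.1. The logarithmic and power scales

Consider the family of Box & Cox (1964), consisting, up to affine changes, of $f(\lambda)=\lambda^a$ for $a\ne0$ and $f(\lambda)=\log\lambda$. The scale is rational exactly when it is a power with $1/a$ an integer. For the remaining scales we find the order of $\log\omega$.

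**THEOREM 2.** *For every sufficiently large integer $K$ and all $s\ge s_0(K)$,*

$$K^{-CK}\le\omega(s,s^{-K})\le K^{-cK}$$

*on the logarithmic scale, and*

$$e^{-CK}\le\omega(s,s^{-K})\le e^{-cK}$$

*on a power scale for which $1/a$ is not an integer. On the logarithmic scale, the factor $s^{C\log s}$ in (2) can be replaced by $s^{C\log s/\log\log s}$ for all $s\ge3$.*

*Proof of the lower bounds.* By Theorem 1(iii), it suffices to show that $\rho_m\ge(Cm)^{-2m}$ and $\rho_m\ge C^{-m}$, respectively, for $m\ge1$.

Let $\|Q\|$ be the sum of the absolute coefficients of $Q$. On polynomials of degree at most $m$, this norm agrees within a factor $C^m$ with the $L^1$ and $L^2$ norms on any fixed interval, and with the coefficient norm after a fixed affine substitution. For $u=Qg-P$ we have $u^{(m+1)}=w\tilde Q$, where $w\ge C^{-m}$ and $\tilde Q$ is a polynomial of degree at most $m$, as follows.

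On the logarithmic scale, $g(x)=\sigma e^{bx}$ with $\sigma,b>0$. Here $w=g$ and $\tilde Q=(b+\partial)^{m+1}Q$, where $\partial$ denotes differentiation. The inverse map is $\sum_{j\le m}\binom{-m-1}{j}b^{-m-1-j}\partial^j$, so $\|Q\|\le(Cm)^m\|\tilde Q\|$.

On a power scale, $g=y^{1/a}$, where $y=b_0+b_1x>0$. Here $w=y^{1/a-m-1}$, and passing from $Q$ to $\tilde Q$ multiplies the coefficient of $y^j$ by $b_1^{m+1}\prod_{i=0}^m(1/a+j-i)$. Since $1/a$ is not an integer, this has modulus at least $C^{-m}j!(m-j)!\ge(2C)^{-m}m!$. Thus $\|Q\|\le C^m\|\tilde Q\|/m!$.

In both cases put $\chi=(1/4-x^2)^{m+1}\tilde Q$. Integrating by parts $m+1$ times over $[-1/2,1/2]$ gives

$$C^{-m}\|\tilde Q\|^2\le\int u^{(m+1)}\chi\le\|\chi^{(m+1)}\|_\infty\int|u|\le(Cm)^m\|\tilde Q\|\int|u|.$$

Hence $\|\tilde Q\|\le(Cm)^m\int|u|$, and both bounds follow. $\square$

*Proof of the upper bounds.* For power scales, use Theorem 1(i). For the logarithmic scale, the poles of $1/g[x,y]$ limit that argument to a geometric rate, so we proceed differently. Rescale so that $g=\exp$ and the spectra of $F$ and $F'$ lie in $[-b,b]$. In the notation of § 2.2, we show that for all large $k$

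$$\|\Delta\|_{\max}\le C^ks^{2k}\varepsilon+C^kk^{-k/2}\|\Delta\|_{\rm op}.\tag{9}$$

For $0\le\tau\le1$ and $m=\lceil k^{1/2}\rceil$, let

$$\pi_\tau(z)=e^{b\tau}\sum_{i=0}^m\binom{\tau}{i}(e^{-b}z-1)^i,\qquad R_\tau(x)=e^{\tau x}-\pi_\tau(e^x).$$

The binomial coefficients have modulus at most one, so $|R_\tau|\le\zeta=C\exp(-ck^{1/2})$ on $[-b,b]$. From $g[x,y]e^{-y}=1+\int_0^1(e^{\tau x}-e^{\tau y})e^{-\tau y}d\tau$ we obtain

$$1=Z(x,y)g[x,y]-\int_0^1\{R_\tau(x)-R_\tau(y)\}e^{-\tau y}\,d\tau,\tag{10}$$

where

$$Z(x,y)=e^{-y}-(x-y)\int_0^1\pi_\tau[e^x,e^y]e^{-\tau y}\,d\tau.$$

The function $Z$ is entire and is bounded by $C^k$ for complex $|x|,|y|\le k^{1/2}$. By Cauchy's inequalities, its Taylor coefficients satisfy

$$\sum_{i,l}|z_{il}|b^{i+l}\le C^k,\qquad\sum_{i+l>k}|z_{il}|b^{i+l}\le C^kk^{-k/2}.$$

Let $\delta_j$ be the largest value of $\|\Delta v\|_2$ over unit vectors $v$ with at most $(2s)^j$ nonzero entries. Then $\delta_j=u^T\Delta v$ for such a $v$ and a unit vector $u$ with at most $(2s)^{j+1}$ nonzero entries. For $j\le k$ and $i+l\le k$,

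$$|u^TF^iDF'^lv|\le\|F^iu\|_1\|F'^lv\|_1\,\varepsilon\le b^{i+l}(2s)^{2k}\varepsilon.$$

Using (3) for the remaining terms gives $|u^T(Z\circ D)v|\le S$, where $S$ has the form of the right-hand side of (9).

Now apply (10) to $\Delta$. The integrand contributes $u^TR_\tau(F)\Delta e^{-\tau F'}v$ and $u^T\Delta R_\tau(F')e^{-\tau F'}v$. Expand the exponential in the first, and use $\|\Delta u\|_2\le\delta_{j+1}$ in the second. This gives

$$\delta_j\le S+\zeta\Big(\sum_{l\ge0}\frac{b^l}{l!}\delta_{j+l}+e^b\delta_{j+1}\Big)\qquad(j\le k).$$

Choose $\kappa=c'k^{1/2}$, with $c'$ so small that $\zeta(e^{b\kappa}+e^b\kappa)\le1/2$ for large $k$, and put $M=\sup_{j\ge0}\kappa^{-j}\delta_j$. For $j\le k$ we have $\kappa^{-j}\delta_j\le S+M/2$, while for $j>k$ we have $\kappa^{-j}\delta_j\le\kappa^{-k}\|\Delta\|_{\rm op}$. Thus $\|\Delta\|_{\max}\le\delta_0\le M\le2S+\kappa^{-k}\|\Delta\|_{\rm op}$, which is (9).

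Taking $k=\lfloor K/3\rfloor$ in (9) gives the bound on $\omega$. Taking $k$ to be a large multiple of $\log s/\log\log s$, and absorbing the last term by (4), gives the final assertion. $\square$

On the logarithmic scale, the best constant in (2) thus exceeds every power of $s$ and is at most $s^{C\log s/\log\log s}$. Its exact growth between these limits is not determined here, because Lemma 2 gives no explicit constants.

### 4.2. Approximate sparsity

Battey (2019) also allows the classes defined by $\max_u\sum_v|L_{uv}|^q\le s$, for $0<q\le1$ and real $s>0$. On these classes (1) can fail for fixed $s$, even when both matrices are constrained. Let $\Lambda_q(s)$ be the supremum of $\|L-L'\|_{\max}/\|e^L-e^{L'}\|_{\max}$ over all $p$ and all distinct symmetric $L$ and $L'$ in the class.

**PROPOSITION 1.** *The constant $\Lambda_1(s)$ is finite if and only if $s<\pi$. For $0<q<1$, $\Lambda_q(s)$ is infinite whenever $s>3\pi^q$.*

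*Proof.* The function $(x-y)/(e^x-e^y)$ is holomorphic for $|x|,|y|<\pi$. Let $c_{ij}$ be its Taylor coefficients. When $q=1$, we have $\|L^iDL'^j\|_{\max}\le s^{i+j}\|D\|_{\max}$ for every $D$. Hence $\Lambda_1(s)\le\sum|c_{ij}|s^{i+j}<\infty$ for $s<\pi$.

Conversely, let $L$ be $a$ times the adjacency matrix of a rooted tree of depth $h$ in which each internal vertex has $t$ children. Suppose that

$$(t+1)a^q<s,\qquad0<y<a(t-1),\qquad y\le\pi.$$

Define $u_{-1}=0$, $u_0=1$ and $a(tu_{j+1}+u_{j-1})={\rm i}yu_j$. The characteristic roots are ${\rm i}\sigma$, where $t\sigma^2-(y/a)\sigma-1=0$. Both have modulus less than one, so $u_j\to0$. Let $u$ take the value $u_j$ at each vertex of depth $j$, rescaled so that $\|u\|_\infty=1$. The equation $Lu={\rm i}yu$ fails only at the leaves, and $\|Lu-{\rm i}yu\|_\infty\to0$ as $h\to\infty$.

The symmetric matrix $\Delta={\rm Re}(u\bar u^T)$ has $\|\Delta\|_{\max}=1$. Since $L$ has bounded absolute row sums, the derivative of the exponential at $L$ in this direction is

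$$\int_0^1e^{\tau L}\Delta e^{(1-\tau)L}\,d\tau=\frac{\sin y}{y}\Delta+o(1)$$

in the elementwise norm. As $q>0$, all sufficiently small perturbations of $L$ remain in the class. Therefore $1/\Lambda_q(s)\le(\sin y)/y$.

If $q=1$ and $s\ge\pi$, every $y<\pi$ is admissible for large $t$ and suitable $a$. If $s>3\pi^q$, take $t=2$, $y=\pi$ and $a$ slightly larger than $\pi$. $\square$

## APPENDIX

### Proof of Lemma 2

The proof combines convex separation with the reconstruction of matrices from their moments, a method familiar from the study of positive noncommutative polynomials (Helton, 2002).

*Step 1: a convex cone.* Consider triples $\tau=(A,E,V)$, where $A$ and $E$ are symmetric matrices of any common order, $A$ has spectrum in $(-1,1)$, and $V$ has that many rows and $d$ columns. A word $w$ is a product of the letters $A$ and $E$, with length $|w|$ and reversal $w^*$. Put $D_\lambda=\{g(A+\lambda E)-g(A)\}/\lambda$, and let $D_0$ be its limit as $\lambda\to0$. Define

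$$M(\tau)=(V^TwV)_{|w|\le2k+1},\qquad\Gamma^\lambda(\tau)=(V^Ta^*D_\lambda bV)_{|a|,|b|\le2k}.$$

These lie in the finite-dimensional spaces $\mathcal M$ and $\mathcal G$ of all families of $d\times d$ matrices satisfying $M_{w^*}=M_w^T$ and $\Gamma_{ba}=\Gamma_{ab}^T$, respectively. The set $\mathcal C$ of all points $\{M(\tau),\Gamma^0(\tau)\}$ is a convex cone, as is seen by taking direct sums and rescaling $V$. We claim that its interior meets $\mathcal M\times\{0\}$.

Represent a linear functional $\Phi$ on $\mathcal M\times\mathcal G$ by an element of that space, using the trace inner product. Suppose that $A={\rm diag}(x_i)$ and that $V$ has rows $v_i^T$. Then $(D_0)_{ij}=g[x_i,x_j]E_{ij}$, and the part of $\Phi$ of degree $m$ in $E$ is

$$\Phi_m(\tau)=\sum_{i_0,\ldots,i_m}E_{i_0i_1}\cdots E_{i_{m-1}i_m}\,v_{i_0}^T\phi_m(x_{i_0},\ldots,x_{i_m})v_{i_m},$$

where

$$\phi_m(x_0,\ldots,x_m)=P_m+\sum_{l=1}^mg[x_{l-1},x_l]Q_{ml}.\tag{A1}$$

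Here $P_m$ and $Q_{ml}$ are matrix polynomials in $x_0,\ldots,x_m$, whose coefficients are exactly the coefficients of $\Phi$. Indeed, the word $A^{r_0}EA^{r_1}\cdots EA^{r_m}$ corresponds to the monomial $x_0^{r_0}\cdots x_m^{r_m}$, and $l$ records which letter $E$ is replaced by $D_0$. Reversing the variables and transposing leaves $\phi_m$ unchanged and exchanges $Q_{ml}$ with $Q_{m,m+1-l}$.

Nonrationality enters through the following fact.

(A2) *If $1\le r\le m$ and $\phi_m$ is a polynomial in $(x_0,\ldots,x_{r-1})$ for every fixed $(x_r,\ldots,x_m)$, then $Q_{m1}=\cdots=Q_{mr}=0$.*

Otherwise, take the least $l\le r$ with $Q_{ml}\ne0$. Fix all variables except $x_{l-1}$ so that some entry of $Q_{ml}$ is a nonzero polynomial in $x_{l-1}$. All other terms of (A1) are polynomials in that variable. Thus $g[\cdot,x_l]$, and hence $g$, is rational, a contradiction.

*Step 2: the cone has an interior.* Suppose that $\Phi_m$ vanishes on all triples. For $m\ge1$, let $E$ be the adjacency matrix of the path $0,\ldots,m$, and let $V$ be supported on its ends. The part of $\Phi_m$ bilinear in $(v_0,v_m)$ is $2v_0^T\phi_mv_m$, so $\phi_m=0$. For $m=0$ the same conclusion follows from the symmetry of $\phi_0$. By (A2), all the $Q_{ml}$ vanish, and hence so does $P_m$.

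If $\Phi$ vanishes on $\mathcal C$, rescaling $E$ shows that every $\Phi_m$ vanishes, and so $\Phi=0$. Thus $\mathcal C$ spans $\mathcal M\times\mathcal G$ and has nonempty interior.

*Step 3: the interior meets $\mathcal M\times\{0\}$.* If not, separation gives a nonzero $\Phi$ that is nonnegative on $\mathcal C$ and has all $P_m=0$. Let $m\ge1$ be the least index for which some $Q_{ml}\ne0$. Rescaling $E$ towards zero shows that $\Phi_m\ge0$ on all triples. By Step 2, $\Phi_m$ is not identically zero, so changing the sign of $E$ shows that $m=2r$ is even.

Let $E$ be the weighted adjacency matrix of a centre joined to finitely many paths, each with $r$ vertices. Give weight $T$ to the edges at the centre and weight one to the others. Let $A$ have the value $z$ at the centre, and the values $x^{(a)}\in(-1,1)^r$ along path $a$, read from its tip inwards. Let $V$ have row $v_a^T$ at that tip and zero rows elsewhere. A walk of length $2r$ between tips that visits the centre must go straight in and straight out. Therefore, as $T\to\infty$,

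$$T^{-2}\Phi_m\to\sum_{a,b}v_a^T\kappa(x^{(a)},x^{(b)})v_b,\qquad\kappa(x,y)=\phi_m(x_0,\ldots,x_{r-1},z,y_{r-1},\ldots,y_0).$$

Thus $\kappa$ is a positive-semidefinite matrix kernel for every $z$. By (A1), it is the sum of a function that is polynomial in $y$ and a function that is polynomial in $x$, each of degree at most $4k$.

Suppose that $\sum_av_a^TP(x^{(a)})=0$ for every $\mathbb R^d$-valued polynomial $P$ of degree at most $4k$. The quadratic form above is then zero, and the Cauchy–Schwarz inequality gives $\sum_av_a^T\kappa(x^{(a)},y)=0$ for all $y$. A function annihilated by every finitely supported functional that annihilates a finite-dimensional space belongs to that space. Hence each column of $\kappa(\cdot,y)$ is a polynomial. By (A2), $Q_{ml}=0$ for $l\le r$, and by symmetry also for $l>r$. This contradiction proves the claim.

*Step 4: choice of $A$ and $E$.* Let $(M^0,0)$ be an interior point of $\mathcal C$. Its component for the empty word is positive definite, since this component is positive semidefinite throughout $\mathcal C$. For invertible $W$, the substitution $V\mapsto VW$ induces a linear automorphism preserving both $\mathcal C$ and $\mathcal M\times\{0\}$. We may therefore take that component to be $I$. After averaging over the diagonal sign matrices $W$, we may also suppose that every $M^0_w$ is diagonal.

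For any triple, let $\mathcal K_j$ be the span of the columns of the matrices $wV$ with $|w|\le j$. Both letters map $\mathcal K_j$ into $\mathcal K_{j+1}$, so they are layered in any orthonormal basis adapted to these spaces. Compressing the letters to $\mathcal K_k$ leaves the moments of length at most $2k+1$ unchanged.

Take a triple with moments $M^0$, and let $A$ and $E$ be its compressions to $\mathcal K_k$, with the columns of $V$ as the basis of level zero. Since the moments are diagonal, distinct columns of $V$ generate orthogonal subspaces of $\mathcal K_k$, between which $A$ and $E$ have no entries. Choosing an adapted basis in each subspace gives (a).

*Step 5: completion.* Choose triples $\tau_i=(A_i,E_i,V_i)$ whose images in $\mathcal C$ are the vertices of a simplex with $(M^0,0)$ in its interior. Let $\tilde M$ be the moments of $(\tilde A,\tilde E,V_0)$, where $V_0$ is the inclusion of level zero.

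If $\eta$ is small, continuity gives three properties. First, each $A_i+\lambda E_i$ has spectrum in $(-1,1)$. Second, there are weights $\alpha_i\ge0$ with

$$(\tilde M,0)=\sum_i\alpha_i\{M(\tau_i),\Gamma^\lambda(\tau_i)\}.$$

Third, for $j\le k$, the space $\mathcal K_j$ of $(\tilde A,\tilde E,V_0)$ is the span of levels $0,\ldots,j$. It is contained in that span because the matrices are layered, and its dimension cannot fall under a small perturbation.

Let $\tau$ be the direct sum of the triples $(A_i,E_i,\alpha_i^{1/2}V_i)$ and a one-dimensional zero triple. Then $M(\tau)=\tilde M$ and $\Gamma^\lambda(\tau)=0$. By equality of the moments, matching the columns of $wV$ for $|w|\le k$ defines an isometry from $\mathbb R^{d'}$ onto the space $\mathcal K_k$ of $\tau$. It maps levels $0,\ldots,j$ onto $\mathcal K_j$, and carries $\tilde A$ and $\tilde E$ to the compressions of the letters of $\tau$.

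Extend the image basis to an orthonormal basis adapted to $\mathcal K_{k+1},\ldots,\mathcal K_{2k}$, and assign level $2k+1$ to the orthogonal complement of $\mathcal K_{2k}$. In this basis, let $J=0\oplus\bigoplus_iA_i$ and $J'=0\oplus\bigoplus_i(A_i+\lambda E_i)$. These matrices are layered and have the required restriction. The pair is concealed because $\Gamma^\lambda(\tau)=0$. Its order exceeds $d'$ and does not depend on $\tilde A$, $\tilde E$ or $\lambda$. Finally, $\|J-J'\|_{\rm op}\le\lambda\max_i\|E_i\|_{\rm op}$, which proves (b). $\square$
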